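# Score Matching for Identifying Stationary Point Processes in a Bounded Window

Claude

*Autonomous unpublished manuscript*

## Abstract

Score matching fits a finite point process without computing normalizing constants, but it has a blind spot. Cao, Zhang and Zhou (2025) showed that the scores leave the number of points undetermined, and they estimate the missing information separately. We ask whether the blind spot persists when the data are a bounded window of a stationary process.

We show that it usually does not. Apart from the probability of an empty window, the missing normalization is encoded in the edge effects of the score, and a boundary flux identity recovers it. We give identification criteria for the Janossy score in every dimension and for the autoregressive score in time, and we prove that they are also necessary under explicit regularity conditions. The criteria show that the Janossy score identifies every determinantal process with a translation-invariant Hermitian kernel, and that both scores identify Hawkes processes with exponential or power-law kernels. A Cox process is identified exactly when its spectral measure is not carried by the origin and the Fourier zeros of the window. Thus isotropic Cox processes with non-constant intensity are always identified in a rectangle, but not always in a disc. Finally, the zero score is compatible with every count distribution exactly when the window tiles space.

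## 1 Introduction

The likelihood of a point process usually contains an intractable integral. Score matching (Hyvärinen, 2005) avoids such integrals by fitting derivatives of the log-density, and Sahani et al. (2016) applied it to event data. Cao et al. (2025) put this approach on a rigorous footing for finite point processes, through weighted score matching (WSM) and its autoregressive version (AWSM).

For a single density on a bounded domain, the weighted score determines the distribution (see, e.g., Fan et al., 2026). Cao et al. (2025) observed that this fails for point processes. WSM loses one constant for each number of points $N$, and AWSM loses one survival probability for each history. They restore the former with a histogram of counts and an $Nd$-dimensional integral for each $N$, and the latter with a survival classifier.

Their argument ranges over all finite point processes. In many applications, however, each trajectory is cut from a larger stationary process. **Can two stationary processes have the same scores in a window and different laws there?** The answer depends on edge effects. When the window slides, points cross its boundary and $N$ changes by one. Stationarity therefore links consecutive values of $N$, through boundary terms of the kind that the weights in WSM are designed to remove.

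Earlier work mostly suggests that the count is lost. The variational estimators of Baddeley and Dereudre (2013) and Coeurjolly and Møller (2014) do not estimate the activity or the intercept. Conditioning a Gibbs process on the count and the exterior configuration removes its activity (Georgii, 1979). Conditional uniformity in every window characterizes the mixed Poisson processes and leaves the mixing law free (Nawrotzki, 1962). Closest to our question, Møller and Vihrs (2022) note that for Cox and determinantal models the density given the count still depends on the intensity parameter. To our knowledge, it has not been asked whether these conditional densities determine the law of the count.

Our starting identity is a spatial relative of the Palm–Khinchin equations (Daley and Vere-Jones, 2003, Section 3.4) and of the current conservation law of Goldstein et al. (2017) for lattice measures. We borrow the one-dimensional Markov extension from the latter paper. That paper also shows that a locally stationary law need not have a stationary extension in higher dimensions, so our converse there needs a separate construction.

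Our contributions are as follows. **(1)** We show that the Janossy score determines the relative probability of $N$ and $N+1$ points whenever the sum of the $N$ point scores is not identically zero. We give a recovery formula and prove a converse for convex windows. **(2)** We characterize when the autoregressive score determines all survival probabilities after the first event. **(3)** We decide identifiability for Cox processes, determinantal processes and a broad class of Hawkes processes. The competing process is only assumed stationary, and need not belong to the same class. **(4)** We relate the exceptional cases to the Pompeiu problem and to translational tilings.

## 2 Preliminaries

This section fixes the class of processes and the meaning of identification.

### 2.1 Stationary Point Processes in a Window

Let $V\subset\mathbb R^d$ be a bounded, open, connected Lipschitz domain, with outward normal $\nu$ and surface measure $\sigma$. When $d=1$ we take $V=(0,T)$, so that $\nu\sigma=\delta_T-\delta_0$. A finite point process on $V$ has Janossy densities $j_N$ if these are symmetric and its law on $N$-point configurations is $j_N(X)\,dX/N!$.

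**Definition 1.** A law $P$ belongs to $\mathscr S(V)$ if it is the law of $\xi\cap V$ for a stationary simple point process $\xi$ on $\mathbb R^d$ with $\mathbb E\,\xi(V)^2<\infty$, and it has Janossy densities $j_N$ that are continuous on $\overline V^N$.

For $d=1$, let $q_n(t_1,\dots,t_n)$ be the sub-probability density of the first $n$ events. It is the product of the first $n$ conditional densities. We write $\mathscr S_1(V)$ for the laws in $\mathscr S(V)$ whose $q_n$ are positive and $C^1$ on the closed simplices $0\le t_1\le\dots\le t_n\le T$.

**Notation.** For a tuple $X$ and a vector $z$, the tuple $X+z$ is obtained by adding $z$ to every point. The derivative under a common shift is
$$\mathsf Dg(X)=\nabla_z\,g(X+z)\big|_{z=0}.$$
A history $h=(t_1,\dots,t_n)$ is an increasing tuple of times, and $(0,h)$ is $h$ with an extra event at time $0$.

### 2.2 Score Matching and Autoregressive Score Matching

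The population WSM loss is minimized by matching the Janossy scores $\psi_n=\nabla_{x_n}\log j_N$. For positive $C^1$ densities, a law $Q$ has the same scores as $P$ exactly when
$$j_N^Q=c_N\,j_N\quad\text{for some constants }c_N>0,\qquad N\ge1. \tag{1}$$
We take (1) as the definition of having the same Janossy score, since it also makes sense for densities that vanish or are not differentiable. It says that $P$ and $Q$ agree given the number of points.

The temporal AWSM loss is minimized by matching $\psi(t\mid h)=\partial_t\log q_{n+1}(h,t)$. Two laws in $\mathscr S_1(V)$ have the same autoregressive score exactly when, for some positive function $c$ of the history,
$$q^Q_{n+1}(h,t)=c(h)\,q_{n+1}(h,t),\qquad n\ge0. \tag{2}$$

One number is always lost. Replacing $\xi$ by the empty process with some probability preserves stationarity and both scores. The best possible conclusion is therefore the following.

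**Definition 2.** A law $P\in\mathscr S(V)$ is *identified by its Janossy score* if every $Q\in\mathscr S(V)$ satisfying (1) has $Q(\cdot\mid N\ge1)=P(\cdot\mid N\ge1)$. A law $P\in\mathscr S_1(V)$ is *identified by its autoregressive score* if the same holds for every $Q\in\mathscr S_1(V)$ satisfying (2).

## 3 Score Matching for Stationary Point Processes

We first show that stationarity alone is not enough, and then find the missing condition.

### 3.1 Failure of Identification for Mixed Poisson Processes

**Example 1.** A Poisson process with a bounded random intensity $M>0$ has constant Janossy densities $j_N=\mathbb E[M^Ne^{-M|V|}]$. Its Janossy score is zero whatever the law of $M$, so it is not identified.

In this example a configuration is equally likely wherever it sits in the window. We now show that this is the only obstruction.

### 3.2 Identification through the Boundary Flux

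Define the *boundary flux* at level $N\ge0$ by
$$\Phi_N(X)=\int_{\partial V}j_{N+1}(X,y)\,\nu(y)\,\sigma(dy),\qquad X\in\overline V^N.$$
It is continuous. For $0\le n\le k$, the $n$-th correlation function of $P$ restricted to $\{N\le k\}$ is
$$r_{n,k}(X)=\sum_{l=0}^{k-n}\frac1{l!}\int_{V^l}j_{n+l}(X,Y)\,dY.$$

**Lemma 3.** *For $P\in\mathscr S(V)$, $0\le n\le k$ and $X\in V^n$,*
$$\mathsf Dr_{n,k}(X)=\frac1{(k-n)!}\int_{V^{k-n}}\Phi_k(X,Y)\,dY. \tag{3}$$
*In particular, the cases $n=k$ and $n=0$ give*
$$\mathsf Dj_k=\Phi_k,\qquad \int_{V^k}\Phi_k=0. \tag{4}$$

When the scores exist, $\mathsf Dj_N=j_N\sum_{n\le N}\psi_n$. Whether $\Phi_N$ vanishes can therefore be read from the sum of the scores.

**Theorem 4.** *Let $P\in\mathscr S(V)$ and $N\ge1$. If $\Phi_N\not\equiv0$, then every $Q\in\mathscr S(V)$ satisfying (1) has $c_{N+1}=c_N$. Hence $P$ is identified by its Janossy score if $\Phi_N\not\equiv0$ for all $N\ge1$.*

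*Moreover, let $\tilde j_N$ and $\tilde j_{N+1}$ be arbitrary positive multiples of $j_N$ and $j_{N+1}$. If $X\in V^N$ and $u\in\mathbb R^d$ satisfy $j_N(X)>0$ and $u\cdot\mathsf Dj_N(X)\ne0$, then*
$$\frac{j_{N+1}(X,y)}{j_N(X)}=\frac{\tilde j_{N+1}(X,y)\;u\cdot\mathsf D\log\tilde j_N(X)}{\int_{\partial V}\tilde j_{N+1}(X,z)\,u\cdot\nu(z)\,\sigma(dz)}. \tag{5}$$

One configuration $X$ thus fixes the relative scale of two levels, and no integral over $V^N$ is needed. For temporal processes the denominator in (5) is the difference $\tilde j_{N+1}(X,T)-\tilde j_{N+1}(X,0)$. The theorem also applies when trajectories are retained with an unknown positive probability depending on their length. Such selection corrupts the histogram of counts but leaves the Janossy score unchanged.

For the converse we need room to perturb the process.

**Assumption 5.** The window $V$ is convex. On a ball of radius $3\operatorname{diam}V$, the process $\xi$ has Janossy densities of all orders $N\ge0$, each bounded away from zero.

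**Theorem 6.** *Let $P\in\mathscr S(V)$ satisfy Assumption 5, and suppose $\Phi_k\equiv0$ for some $k\ge1$. For all sufficiently small $|\varepsilon|$ there is $Q\in\mathscr S(V)$ satisfying (1) with $c_N=1+\varepsilon$ for $N\le k$ and $c_N=1$ for $N>k$. Consequently, under Assumption 5, $P$ is identified by its Janossy score if and only if $\Phi_N\not\equiv0$ for all $N\ge1$.*

**Example 2 (Repulsive Gibbs Process).** Let $\xi$ be a stationary Gibbs process with Papangelou intensity $z\prod_{y\in\xi}g(x-y)$. Suppose $g$ is even and continuous, $0<g\le1$, $g(0)<1$, and $g=1$ outside the ball of radius $R$. Suppose also that $V$ contains a ball of radius $R$. The Georgii–Nguyen–Zessin formula gives
$$j_N(x,\dots,x)=z^Ng(0)^{\binom N2}\,\mathbb E\Big[1\{\xi(V)=0\}\prod_{y\in\xi}g(x-y)^N\Big].$$
At the centre of the ball the expectation equals $j_0>0$. At $x\in\partial V$ it is smaller, because the same formula gives positive probability to an empty window with a point near $x$. Thus $\mathsf Dj_N\not\equiv0$ for every $N\ge1$, and the process is identified.

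## 4 Autoregressive Score Matching for Stationary Point Processes

We now take $V=(0,T)$. The relevant edge effect is the influence of events just before observation starts.

### 4.1 Failure of Identification for Renewal Processes

**Example 3.** Consider a stationary renewal process whose hazard $r$ is smooth, bounded, and bounded away from zero. After the first event, its autoregressive score depends only on the time since the last event. Theorem 8 below shows that this score never identifies it. In contrast, for ordered times,
$$\mathsf D\log j_N=r(T-t_N)-r(t_1).$$
The Janossy score therefore identifies it as soon as $r(t)\ne r(T-t)$ for some $t\in(0,T)$.

### 4.2 Identification through Memory

**Definition 7.** A nonempty history $h$, with $0<t_1<\dots<t_n<T$, is *blind* if $\psi(t\mid 0,h)=\psi(t\mid h)$ for all $t\in(t_n,T)$.

In words, an extra event at time $0$ would not change the score of the next event.

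**Theorem 8.** *Let $P\in\mathscr S_1(V)$. If for every $n\ge1$ the blind histories of length $n$ have empty interior, then $P$ is identified by its autoregressive score. If the conditional intensity of $P$ is bounded, this condition is also necessary.*

Under this condition, the only output of the survival classifier that the score does not determine is the probability that a first event occurs.

**Example 4.** For the process of Example 1, $q_n=\mathbb E[M^ne^{-Mt_n}]$. If $M$ is not constant, then $q_{n+2}(0,h,t)/q_{n+1}(h,t)$ is strictly decreasing in $t$, since its derivative is minus a variance. No history is blind, so the autoregressive score identifies the process. Together with Example 3, this shows that neither score is more informative than the other.

## 5 Analysis of Standard Models

In this section we decide the criteria for Cox, determinantal and Hawkes processes. We then examine the most degenerate case, the zero score.

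### 5.1 Cox Processes

Let $\Lambda\ge0$ be a stationary measurable random field that is continuous in probability, has finite moments of all orders, and has positive mean. Its spectral measure $\mathsf S$ is defined by $\operatorname{Cov}(\Lambda(0),\Lambda(x))=\int e^{i\omega\cdot x}\,\mathsf S(d\omega)$. Put
$$Z(V)=\Big\{\omega\in\mathbb R^d:\ \widehat{1_V}(\omega):=\int_Ve^{i\omega\cdot x}dx=0\Big\}.$$

**Theorem 9.** *For the Cox process driven by $\Lambda$, exactly one of the following holds.*

*(a) $\mathsf S$ gives positive mass to the complement of $Z(V)\cup\{0\}$. Then $\Phi_N\not\equiv0$ for all $N\ge1$, and the Janossy score identifies the process.*

*(b) $\mathsf S$ is carried by $Z(V)\cup\{0\}$. Then for every $a\in(0,1)$ some stationary Cox process satisfies (1) with $c_N\propto a^N$, so the process is not identified.*

The set $Z(V)$ is Lebesgue-null. Case (a) therefore holds in every window whenever the covariance is integrable and nonzero. This covers Thomas processes, Matérn cluster processes, and log-Gaussian Cox processes with integrable covariance. For general spectra the shape of the window matters.

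**Corollary 10.** *Let $d\ge2$. The Janossy score in $V$ identifies every such Cox process with an isotropic, non-constant covariance if and only if $Z(V)$ contains no sphere centred at the origin. This holds for boxes and fails for balls.*

A window has the Pompeiu property if no nonzero continuous function integrates to zero over all its congruent copies (Brown et al., 1973). A sphere of Fourier zeros provides such a function, namely $\cos(\omega\cdot x)$. Every window with the Pompeiu property therefore satisfies the condition of Corollary 10.

### 5.2 Determinantal and Hawkes Processes

For the next two classes there are no exceptional windows.

**Theorem 11.** *Let $\xi$ be determinantal with kernel*
$$K(x,y)=(2\pi)^{-d}\int e^{i\omega\cdot(x-y)}s(\omega)\,d\omega,\qquad 0\le s\le1,\quad 0<\int s<\infty.$$
*Then its Janossy score identifies it in every window $V$.*

**Theorem 12.** *Let $\xi$ be the stationary Hawkes process with intensity $\mu+\sum_{s\in\xi,\,s<t}\varphi(t-s)$, where $\mu>0$ and $\int_0^\infty\varphi<1$. Suppose*
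$$\varphi(t)=\int_{(0,\infty)}e^{-\theta t}\,m(d\theta)$$
*for a nonzero measure $m$ with $\int(1+\theta)\,m(d\theta)<\infty$. Then, for every $T>0$, each of the two scores identifies the process on $(0,T)$.*

Theorem 12 covers positive sums of exponentials and the power laws $a(b+t)^{-p}$ with $a,b>0$ and $p>1$.

### 5.3 Discussion on the Shape of the Window

The Janossy score is zero when the points are independent and uniform given their number. Let $\mathscr K(V)$ be the set of count distributions $(\pi_N)$ for which this law, with $j_N=N!\,\pi_N/|V|^N$, belongs to $\mathscr S(V)$. Even the zero score can restrict the count.

**Proposition 13.** *(a) $\mathscr K(V)$ contains every count distribution of finite variance if and only if $V$ tiles $\mathbb R^d$ by translations.*

*(b) If $V$ is convex, every distribution in $\mathscr K(V)$ satisfies*
$$\operatorname{Var}N\ \ge\ \Big(1-\frac{2^d|V|}{|V-V|}\Big)\,\mathbb EN.$$
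*For a triangle the constant is $1/3$, and it is attained with arbitrarily large mean.*

## 6 Conclusions

For windows of stationary processes, the normalization lost by score matching is usually contained in the score itself. The Janossy score carries it through the boundary flux, and the autoregressive score carries it through memory of the left edge. Only the probability of an empty window is always lost.

These are population results, and we prove no estimation rates. The denominator in (5) is small when edge effects are weak, so direct estimation of counts or survival probabilities may still be preferable in finite samples. Our autoregressive criterion is for temporal processes, and its extension to spatial marks remains open.

## Appendix A. Proof of Results in Section 3

### A.1 Proof of Lemma 3

Fix $u\in\mathbb R^d$. For $\varepsilon>0$ put
$$E^\pm=\{x\in V:x\pm\varepsilon u\notin V\},\qquad W^\pm=V\setminus E^\pm.$$
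Then $W^-=W^++\varepsilon u$, and $|E^\pm|=O(\varepsilon)$ because $V$ is Lipschitz. For $g\in C^1(\mathbb R^d)$, the divergence theorem gives
$$\frac1\varepsilon\Big(\int_{E^+}g-\int_{E^-}g\Big)=\int_{W^+}\frac{g(x+\varepsilon u)-g(x)}{\varepsilon}\,dx\ \longrightarrow\ \int_{\partial V}g\,u\cdot\nu\,d\sigma. \tag{6}$$
The left side is bounded by a constant times $\sup_V|g|$, so the limit holds for every $g\in C(\overline V)$.

We next show that two points rarely fall in $E=E^\pm$. By stationarity, the second factorial moment measure of $\xi$ is $dx\,\alpha(dz)$ in the coordinates $(x,x+z)$, with $\alpha$ locally finite. Its restriction to $V\times V$ is absolutely continuous. Hence so is $|V\cap(V-z)|\,\alpha(dz)$, and so is $\alpha$ on $V-V$. It follows that
$$\mathbb P(\xi(E)\ge2)\le\int_E\alpha(E-x)\,dx\le|E|\sup_{A\subset V-V,\ |A|\le|E|}\alpha(A)=o(\varepsilon). \tag{7}$$

Take $f\in C_c^\infty(V^n)$, or $f=1$ when $n=0$. Let $\Sigma_f$ be the sum of $f$ over ordered $n$-tuples of distinct points of $\xi$, and let $f_\varepsilon=f(\cdot+\varepsilon u)$. Stationarity gives
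$$\mathbb E\big[\Sigma_f\,1\{\xi(W^-)\le k\}\big]=\mathbb E\big[\Sigma_{f_\varepsilon}\,1\{\xi(W^+)\le k\}\big]. \tag{8}$$
For small $\varepsilon$, both integrands are bounded by $k!\sup|f|$.

Outside the event in (7), the event $\{\xi(W^-)\le k\}$ is the disjoint union of $\{\xi(V)\le k\}$ and $\{\xi(W^-)=k,\ \xi(E^-)=1\}$. The left side of (8) is therefore
$$\int f\,r_{n,k}+\frac1{(k-n)!}\int_{E^-}\int_{V^k}f(X)\,j_{k+1}(X,Y,y)\,dX\,dY\,dy+o(\varepsilon).$$
Here we extended the range of $Y$ from $(W^-)^{k-n}$ to $V^{k-n}$, at a cost $O(\varepsilon^2)$. The right side has the same expansion with $f_\varepsilon$ and $E^+$. Subtracting, dividing by $\varepsilon$ and using (6), we obtain
$$-\int(u\cdot\mathsf Df)\,r_{n,k}=\frac1{(k-n)!}\int_{V^k}f(X)\,u\cdot\Phi_k(X,Y)\,dX\,dY.$$
This is (3) in the sense of distributions. Since $r_{n,k}$ and $\Phi_k$ are continuous, (3) holds pointwise. ∎

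### A.2 Proof of Theorem 4

Applying (4) to $Q$ gives $c_N\mathsf Dj_N=c_{N+1}\Phi_N$. Applying it to $P$ gives $\mathsf Dj_N=\Phi_N$. Hence $(c_{N+1}-c_N)\Phi_N\equiv0$.

The right side of (5) is unchanged when $\tilde j_N$ or $\tilde j_{N+1}$ is rescaled. We may therefore replace $\tilde j$ by $j$, and (5) follows from $\mathsf Dj_N=\Phi_N$. ∎

### A.3 Proof of Theorem 6

Let $\Delta=\operatorname{diam}V$. Let $B_0$ and $B_1$ be the open balls about the origin of radii $2\Delta$ and $3\Delta$.

*Step 1: a signed measure on clusters.* For $1\le n\le k$, equation (3) gives $\mathsf Dr_{n,k}=0$. The set $\{z:X+z\in V^n\}$ is convex, so $r_{n,k}(X+z)$ is constant on it. Denote this constant by $\bar r_n(X)$, and put $\bar r_n(X)=0$ if the set is empty. Then $\bar r_n$ is bounded, symmetric and translation invariant on $(\mathbb R^d)^n$.

Let $b$ be the uniform probability density on the ball of radius $\Delta$ about the origin, and define
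$$g_n(X)=\bar r_n(X)\,b\Big(\frac{x_1+\dots+x_n}{n}\Big).$$
This function vanishes outside $B_0^n$, and
$$\int_{\mathbb R^d}g_n(X+z)\,dz=r_{n,k}(X),\qquad X\in V^n. \tag{9}$$

Let $\kappa$ be the signed measure on configurations of at most $k$ points in $B_0$ with Janossy densities
$$\kappa_n(X)=\sum_{l=0}^{k-n}\frac{(-1)^l}{l!}\int g_{n+l}(X,Y)\,dY,\qquad 1\le n\le k.$$
Choose its mass at the empty configuration so that its total mass is zero. The $\kappa_n$ are bounded. By inclusion–exclusion, $\kappa$ has correlation functions $g_1,\dots,g_k$.

*Step 2: a local modification.* Let $P_1$ be the law of $\xi\cap B_1$. By Assumption 5,
$$P_1'=P_1+\varepsilon(6\Delta)^d\kappa$$
is a probability measure for small $|\varepsilon|$. It agrees with $P_1$ off the event $A$ that $B_1\setminus B_0$ is empty.

Modify $\xi$ as follows. If $A$ occurs, resample $\xi\cap B_1$ from $P_1'(\cdot\mid A)$, and otherwise do nothing. This changes only points in $B_0$, and the new law in $B_1$ is $P_1'$.

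*Step 3: restoring stationarity.* Perform this modification independently in each of the disjoint balls $B_1+w$, $w\in6\Delta\mathbb Z^d$. Then translate by an independent vector that is uniform on $[0,6\Delta)^d$. The result is a stationary simple process. Let $Q$ be its law in $V$.

A translate of $V$ that meets $B_0+w$ lies inside $B_1+w$. A translate that meets no $B_0+w$ is unaffected. Averaging over the random vector therefore gives
$$Q-P=\varepsilon\int_{\mathbb R^d}\kappa^z\,dz,$$
where $\kappa^z$ is the image of $\kappa$ under $X\mapsto(X-z)\cap V$.

This signed measure is carried by configurations of at most $k$ points. By (9), its correlation functions are $\varepsilon r_{1,k},\dots,\varepsilon r_{k,k}$. Inclusion–exclusion shows that its Janossy densities are $\varepsilon j_1,\dots,\varepsilon j_k$. Thus $Q\in\mathscr S(V)$ has the required form.

Assumption 5 gives positive probability to every count, so $Q(\cdot\mid N\ge1)\ne P(\cdot\mid N\ge1)$ when $\varepsilon\ne0$. Together with Theorem 4, this proves the last assertion. ∎

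## Appendix B. Proof of Results in Section 4

### B.1 Stationarity in Terms of the First Events

**Lemma 14.** *Every law in $\mathscr S_1(V)$ satisfies*
$$\mathsf Dq_n(h)=-q_{n+1}(0,h),\qquad n\ge1. \tag{10}$$
*Conversely, suppose a finite point process on $(0,T)$ has positive $C^1$ functions $q_n$ on the closed simplices, satisfying (10) and $q_n\le C^n$. Then its law is in $\mathscr S_1(V)$.*

**Proof.** For a stationary process, the first $n$ events after time $\varepsilon$, shifted back by $\varepsilon$, have density $q_n$. Split according to the number of events in $(0,\varepsilon]$ and use (7). For every smooth $f$ with compact support in the open simplex,
$$\int fq_n=\int f(h)\Big[q_n(h+\varepsilon)+\int_0^\varepsilon q_{n+1}(s,h+\varepsilon)\,ds\Big]dh+o(\varepsilon).$$
Letting $\varepsilon\to0$ gives (10).

For the converse, call the law $Q$. Fix $0<a<T$ and a history $h$ of length $n$ in $(0,T-a)$. The first $n$ events after $a$, shifted back by $a$, have density $\sum_{l\ge0}I_l(a)$ at $h$, where
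$$I_l(a)=\int_{-a<s_1<\dots<s_l<0}q_{l+n}(s+a,h+a)\,ds.$$
Let $K_l(a)$ be the same integral with integrand $q_{l+n+1}(0,s+a,h+a)$, and put $K_{-1}=0$.

Differentiating the lower limit in $I_l$ contributes $K_{l-1}$. Differentiating the integrand contributes $-K_l$, by (10). The sum telescopes, and
$$\sum_{l\le L}I_l(a)=q_n(h)-\int_0^aK_L(a')\,da'.$$
Since $K_L\le C^{L+n+1}T^L/L!\to0$, the full sum equals $q_n(h)$. The restriction of $Q$ to $(a,T)$ is therefore the translate of its restriction to $(0,T-a)$.

We now use the Markov extension theorem (Goldstein et al., 2017, Theorem 1 and Remark 3(b)). It states that if a law on $M$ coordinates with values in a standard Borel space has equal marginals on its first and last $M-1$ coordinates, then it extends to a stationary sequence.

Apply this to the configurations in $M\ge2$ consecutive cells of length $T/M$, and then shift uniformly within one cell. We obtain a stationary process on $\mathbb R$ that agrees in law with $Q$ on $(0,T-T/M)$. These processes have a common finite intensity, so they are tight in the vague topology. Any subsequential limit as $M\to\infty$ is stationary and has law $Q$ on $(0,T)$. It is simple because $Q$ is.

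Finally, the bound $q_n\le C^n$ gives finite moments, and $j_n=q_n-\int_{t_n}^Tq_{n+1}(\cdot,t)\,dt$ is continuous. ∎

### B.2 Proof of Theorem 8

For a history $h$ of length $n\ge0$, put
$$B(h,t)=\frac{q_{n+2}(0,h,t)}{q_{n+1}(h,t)}>0.$$
Then $\partial_t\log B=\psi(t\mid0,h)-\psi(t\mid h)$, so a nonempty $h$ is blind exactly when $B(h,\cdot)$ is constant. Since $P$ satisfies (10), the functions in (2) satisfy (10) if and only if
$$\mathsf Dc(h)+\big[c(0,h)-c(h)\big]B(h,t)=0\quad\text{for all }h,t. \tag{11}$$

*Sufficiency.* Let $Q\in\mathscr S_1(V)$ satisfy (2). Taking $t=T$ shows that $c$ is $C^1$ on each closed simplex. If $h$ is not blind, (11) forces
$$c(0,h)=c(h),\qquad \mathsf Dc(h)=0.$$
By density and continuity, these equalities hold for all nonempty $h$. They hold for the empty history too, because there $\mathsf Dc=0$ trivially and $B>0$. Hence
$$c(t_1,\dots,t_n)=c(0,t_2-t_1,\dots,t_n-t_1)=c(t_2-t_1,\dots,t_n-t_1).$$
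By induction $c$ is constant. Thus $j_n^Q=c\,j_n$ for every $n\ge1$.

*Necessity.* Suppose the conditional intensity is at most $C$, and a nonempty open set $O$ of histories of length $n\ge1$ is blind. Choose a smooth nonzero function $\beta$ with compact support in $O$. Put $\gamma=0$ on histories shorter than $n$, and define
$$\begin{aligned}
\gamma(h)&=\int_0^{t_1}\beta(h-s)\,ds, && h\text{ of length }n,\\
\gamma(s,h)&=\gamma(h-s)-\frac{\beta(h-s)}{B(h-s,T)}, && h\text{ of length }n,\\
\gamma(s,h)&=\gamma(h-s), && h\text{ longer than }n.
\end{aligned}$$
The function $\gamma$ is $C^1$ on each closed simplex and bounded uniformly in the length. It solves (11), as we check by length:

- Below length $n$, every term vanishes.
- At length $n$, we have $\mathsf D\gamma=\beta$ and $\gamma(0,h)-\gamma(h)=-\beta(h)/B(h,T)$. Also $B(h,t)=B(h,T)$ wherever $\beta(h)\ne0$.
- Above length $n$, we have $\mathsf D\gamma=0$ and $\gamma(0,h)=\gamma(h)$.

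So $c=1+\varepsilon\gamma$ also solves (11). Define $q^Q$ by (2).

Let $G(h)\ge e^{-CT}$ be the probability under $P$ of no further event after $h$. Let $h^-$ be $h$ without its last event. The Janossy densities corresponding to $q^Q$ are $j_0^Q=j_0$ and
$$j_l^Q(h)=q_l(h)\big[c(h^-)-c(h)(1-G(h))\big],\qquad l\ge1.$$
For small $\varepsilon>0$ these are all positive and $q_l^Q\le(2C)^l$. Their total mass telescopes to $1-\lim_l\int q_l^Q=1$, so they define a law $Q$.

By Lemma 14, $Q\in\mathscr S_1(V)$. Since $c$ is not constant, $Q$ and $P$ differ given $N\ge1$. ∎

## Appendix C. Proof of Results in Section 5

### C.1 Proof of Theorem 9 and Corollary 10

Put $M(x)=\int_{V+x}\Lambda$, $M=M(0)$ and $F=\int_{\partial V}\Lambda\,\nu\,d\sigma$. The field is continuous in every $L^p$ with $p<\infty$. Hence $j_N(X)=\mathbb E[e^{-M}\prod_i\Lambda(x_i)]$ is continuous, the law is in $\mathscr S(V)$, and
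$$\Phi_N(X)=\mathbb E\Big[Fe^{-M}\prod_{i\le N}\Lambda(x_i)\Big].$$

Suppose $\Phi_N\equiv0$ for some $N\ge1$. Take the inner product with $\nu(x_1)$, and integrate $x_1$ over $\partial V$ and the other points over $V$. This gives
$$\mathbb E\big[\|F\|^2M^{N-1}e^{-M}\big]=0,$$
so $F=0$ almost surely on $\{M>0\}$.

The continuous function $x\mapsto\mathbb E[\Lambda(x)1\{M=0\}]$ vanishes almost everywhere in $V$, and hence on $\partial V$. So $F=0$ almost surely on $\{M=0\}$ as well. By the divergence theorem, $\mathbb EF=0$ and
$$\mathbb E\|F\|^2=\int\|\omega\|^2\,|\widehat{1_V}(\omega)|^2\,\mathsf S(d\omega).$$
Thus $\mathsf S$ is carried by $Z(V)\cup\{0\}$. With Theorem 4, this proves (a).

In case (b), for every $x$,
$$\mathbb E(M(x)-M)^2=\int|e^{i\omega\cdot x}-1|^2\,|\widehat{1_V}(\omega)|^2\,\mathsf S(d\omega)=0.$$
So $M$ is almost surely invariant under each shift. The field therefore remains stationary after its law is tilted by $e^{(a-1)M}$. Under the tilted law, the Cox process driven by $a\Lambda$ has Janossy densities $a^Nj_N/\mathbb Ee^{(a-1)M}$. Every count has positive probability, so (b) follows.

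For the corollary, note that $\widehat{1_V}$ is real analytic. If $Z(V)$ contains no centred sphere, it meets each such sphere in a set of surface measure zero. It is then null for every rotation-invariant $\mathsf S$. A non-constant covariance has $\mathsf S(\mathbb R^d\setminus\{0\})>0$, so (a) applies.

If $Z(V)$ contains a centred sphere, take $\Lambda(x)=1+\cos(\omega\cdot x+U)$. Here $\omega$ is uniform on that sphere and $U$ is an independent uniform phase. Then (b) applies.

For a box, $Z(V)$ is a countable union of hyperplanes. For a ball, it is a union of spheres given by the zeros of the Bessel function $J_{d/2}$. ∎

### C.2 Proof of Theorem 11

Let $K_V$ be the compact operator with kernel $K$ on $L^2(V)$. An eigenfunction with eigenvalue $1$ would have an entire Fourier transform vanishing almost everywhere off $\{s=1\}$, a set of finite measure. This is impossible, so $\|K_V\|<1$.

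The operator $L=K_V(I-K_V)^{-1}$ has a continuous kernel on $\overline V^2$, and $L-K$ is positive semidefinite. The Janossy densities are (Macchi, 1975)
$$j_N(X)=\det(I-K_V)\,\det L(X,X),$$
so the law is in $\mathscr S(V)$.

The quadratic form of $K$ is strictly positive on every nonzero finite complex measure on $\overline V$, because the Fourier transform of such a measure is nonzero almost everywhere. The same is then true of $L$.

Fix $N\ge1$. For $X\in V^{N-1}$ with distinct points, we have $j_{N-1}(X)>0$, and we define
$$L^X(y,z)=L(y,z)-L(y,X)L(X,X)^{-1}L(X,z).$$
The quadratic form of $L^X$ at a measure on $\partial V$ equals that of $L$ at the same measure plus atoms at the interior points $X$. Hence $L^X$ defines an injective positive operator $A_X$ on $L^2(\sigma)$. Schur complements give
$$\begin{aligned}
j_N(X,y)&=j_{N-1}(X)\,L^X(y,y),\\
j_{N+1}(X,y,z)&=j_{N-1}(X)\big[L^X(y,y)L^X(z,z)-|L^X(y,z)|^2\big].
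\end{aligned}$$

Fix $u\ne0$ and put $w=u\cdot\nu$, which is not almost everywhere zero. Let $\tau(X)=\int L^X(y,y)\,w(y)\,\sigma(dy)$. Then $u\cdot\Phi_{N-1}=j_{N-1}\tau$, so (4) gives $\int j_{N-1}\tau=0$.

The function $\tau$ is real and continuous on the connected space of unordered configurations of $N-1$ distinct points. It therefore vanishes at some $X$, which is the empty configuration when $N=1$. At this $X$,
$$\begin{aligned}
\int_{\partial V}u\cdot\Phi_N(X,y)\,w(y)\,\sigma(dy)
&=-j_{N-1}(X)\iint|L^X(y,z)|^2\,w(y)w(z)\,\sigma(dy)\sigma(dz)\\
&=-j_{N-1}(X)\,\big\|A_X^{1/2}\,w\,A_X^{1/2}\big\|_{\mathrm{HS}}^2.
\end{aligned}$$
This is nonzero, because $A_X^{1/2}$ is injective with dense range. Thus $\Phi_N\not\equiv0$, and Theorem 4 applies. ∎

### C.3 Proof of Theorem 12

The kernel $\varphi$ is positive, strictly decreasing and log-convex. In particular, $|\varphi'|\le C\varphi$ for some $C$. Let
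$$R(t)=\sum_{s\in\xi,\ s\le0}\varphi(t-s),\qquad I_t=\int_0^tR.$$
Almost surely, $R$ is positive and decreases to zero. Counts in bounded intervals have moments of all orders, by the subcritical cluster representation of Hawkes and Oakes (1974). So does $R(0)\le\sum_{k\ge0}\varphi(k)\,\xi((-k-1,-k])$.

Given the past, the density of observing exactly the events $t_1<\dots<t_n$ in $(0,\tau]$ is
$$\ell_\tau(t_1,\dots,t_n)=\prod_{i=1}^n\Big[\mu+R(t_i)+\sum_{l<i}\varphi(t_i-t_l)\Big]\exp\Big(-\mu\tau-I_\tau-\sum_{i=1}^n\int_0^{\tau-t_i}\varphi\Big).$$
We have $j_n=\mathbb E\ell_T$ and $q_n=\mathbb E\ell_{t_n}$. Dominated convergence shows that the law is in $\mathscr S_1(V)$.

*The Janossy score.* Suppose $\Phi_N\equiv0$ for some $N\ge1$. Then moving one argument of $j_{N+1}$ from $0$ to $T$ does not change its value. Let $a_k$ be its value with $k$ arguments at $T$ and the others at $0$. It follows that $a_0=a_1=\dots=a_{N+1}$.

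Put
$$A=\mu+R(0),\quad Z=\mu+R(T),\quad \alpha=\varphi(0),\quad \beta=\varphi(T),\quad v=e^{-\int_0^T\varphi}.$$
Write $\Pi(x)=\prod_{i=0}^N(x+i\alpha)$ and $\mathbb E'[\,\cdot\,]=\mathbb E[e^{-\mu T-I_T}\,\cdot\,]$. Then
$$a_0=v^{N+1}\,\mathbb E'\Pi(A),\qquad a_{N+1}=\mathbb E'\Pi(Z),\qquad a_1=v^N\,\mathbb E'\Big[\Pi(A)\frac{Z+N\beta}{A+N\alpha}\Big].$$

Log-convexity gives $R(T)\ge(\beta/\alpha)R(0)$. Since $\mu>0$ and $\beta<\alpha$, we have $\beta/\alpha<Z/A\le1$. Therefore
$$\frac{Z+N\beta}{A+N\alpha}<\frac ZA\le\Big(\frac{\Pi(Z)}{\Pi(A)}\Big)^{1/(N+1)}.$$
Hölder's inequality now gives $a_1<a_0^{N/(N+1)}a_{N+1}^{1/(N+1)}$, a contradiction. Theorem 4 applies.

*The autoregressive score.* The formula $q_n=\mathbb E\ell_{t_n}$ does not involve $T$, and it defines $q_n$ on the whole cone $0<t_1<\dots<t_n$. We first check that $q_n$ is real analytic there.

Both $\varphi$ and $R$ are holomorphic in the right half-plane, with $|R(z)|\le R(\operatorname{Re}z)$. For real $\tau>0$ and $|z-\tau|<\tau/2$,
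$$\operatorname{Re}I_z\ge I_\tau-\tfrac\tau2R(\tfrac\tau2)\ge0.$$
So in a complex neighbourhood of each point of the cone, $\ell_{t_n}$ is dominated by a polynomial in $R(0)$. Its expectation is therefore analytic.

Suppose a nonempty open set of histories of length $n\ge1$ is blind. By (10), $\mathsf D\log q_{n+1}=-B$, with $B$ as in Section B.2. Hence $\mathsf D\psi=-\partial_tB=0$ on an open set, and by analyticity on the whole cone. For fixed $h$ and every $a\ge0$, the functions $t\mapsto q_{n+1}(h+a,t+a)$ and $t\mapsto q_{n+1}(h,t)$ are then proportional on $(t_n,\infty)$.

We let $a\to\infty$. Write $q^\circ$ for the densities obtained by setting $R=0$, which are those of a Hawkes process started with an empty past. We have
$$q_{n+1}(h+a,t+a)=e^{-\mu a}\,\mathbb E\big[e^{-I_a}\ell^{(a)}\big],$$
where $\ell^{(a)}$ is $\ell_t(h,t)$ with $R$ replaced by $R(a+\cdot)$. Moreover,
$$|\ell^{(a)}-q^\circ_{n+1}(h,t)|\le C_{h,t}\big(R(a)+R(a)^{n+1}\big).$$

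Now $R(a)\le I_a/a$, and $I_a^k$ and $e^{-I_a}$ have nonpositive covariance. For $k\ge1$, dominated convergence gives
$$\frac{\mathbb E[R(a)^ke^{-I_a}]}{\mathbb Ee^{-I_a}}\le\mathbb E\big[(I_a/a)^k\big]\longrightarrow0.$$
Thus $q_{n+1}(h+a,t+a)/(e^{-\mu a}\mathbb Ee^{-I_a})\to q^\circ_{n+1}(h,t)$. It follows that $q_{n+1}(h,\cdot)$ and $q^\circ_{n+1}(h,\cdot)$ are proportional.

The conditional densities $q_{n+1}(h,\cdot)/q_n(h)$ and $q^\circ_{n+1}(h,\cdot)/q^\circ_n(h)$ both integrate to one over $(t_n,\infty)$, because $\mu>0$. They are therefore equal. But as $t\downarrow t_n$, their difference tends to
$$\frac{\mathbb E[R(t_n)\,\ell_{t_n}(h)]}{q_n(h)}>0.$$
This contradiction shows that the blind histories have empty interior, and Theorem 8 applies. ∎

### C.4 Proof of Proposition 13

(a) Suppose the count $N\equiv1$ belongs to $\mathscr K(V)$. By stationarity and Fubini's theorem, almost every realization satisfies $\xi(V+x)=1$ for almost every $x$. The sets $V-y$, $y\in\xi$, then tile $\mathbb R^d$.

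Conversely, suppose the sets $V+y$, $y\in\Gamma$, tile $\mathbb R^d$. Then $\Gamma$ is uniformly separated, and $x-\Gamma$ has exactly one point in $V$ for almost every $x$. Take $x$ uniform on growing cubes and pass to a subsequential limit in law. The limit $\eta$ is stationary and uniformly separated. It almost surely has no point on the null set $\partial V$, so $\eta(V)=1$ almost surely.

By stationarity, this one point is uniform in $V$. Draw $N$ from the desired count distribution and superpose $N$ independent copies of $\eta$. This gives the required process.

(b) We use Minkowski's symmetrization $V_s=(V-V)/2$, which satisfies $V_s-V_s=V-V$. Put $\theta=|V_s|/|V|$.

Conditional uniformity shows that the measure $\alpha$ of Section A.1 has constant density $\mathbb E[N(N-1)]/|V|^2$ on $V-V$. This determines the variance of the count in $V_s$:
$$0\le\operatorname{Var}\xi(V_s)=\theta\,\mathbb EN+\theta^2(\operatorname{Var}N-\mathbb EN).$$
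Rearranging gives the inequality.

For a triangle, $V_s$ is a centrally symmetric hexagon and $\theta=3/2$. The hexagon tiles the plane along a lattice, and this lattice meets $V-V$ only at the origin. A uniform random shift of the lattice thus has at most one point in $V$, and it has one with probability $2/3$. Superposing $n$ independent copies gives conditionally uniform points with a $\mathrm{Binomial}(n,2/3)$ count, for which $\operatorname{Var}N=\mathbb EN/3$. ∎
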